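# When Can a Unique Optimal Control Law Learn? Sharp Thresholds for the Imprecise Dirichlet Model

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask whether a finite-horizon Markov decision process, learned through an imprecise Dirichlet model, can have a single optimal control law that makes use of what it observes. With $d$ states, prior strength $s$, and prior transition probabilities at least $\epsilon$, the answer is governed by $r=s(1-d\epsilon)$. If $r\ge2$, a unique optimal law is Markov. If $r\ge1$, it remembers at most whether the system has ever left its starting state. Two-state examples show that both thresholds are sharp, and that the memory can be arbitrarily large when $r<1$. Next, for $r\ge1$ and true transition probabilities bounded away from zero, we show that an optimal law which departs from every such one-bit law with probability at least $\delta$ meets an undecided choice with probability at least of order $\delta/\sqrt N$, where $N$ is the horizon. This order is attained. Finally, for stationary gains, $r\ge1$, and under non-degeneracy conditions, we determine how much data uniqueness requires.

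## 1 Introduction

Unknown transition probabilities can be learned from a Dirichlet prior [2], but the resulting control law depends on that prior. Troffaes [1] replaced the prior by Walley's imprecise Dirichlet model [3]. He called a control law optimal if no other law is better under every prior, and showed that the principle of optimality holds, extending work on deterministic systems [4]. He expected incomparability to recede as observations accumulate. In a companion note [5], he proposed using the model to find out how many transitions are needed before the optimal feedback is unique.

The ideal outcome would be a law that depends on the data but not on the prior. We ask whether this can happen. To our knowledge, the question has not been considered. Recent impossibility results for uncertain Markov decision processes [6] concern stationary policies that are optimal for every initial distribution under one fixed criterion, which is a different kind of uniformity.

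We show that once $r\ge1$, a law that is determinate throughout has to disregard essentially all the data it collects. This holds for arbitrary gains and horizons, after any amount of past data, and although every predictive interval may be very narrow. It covers the common choice $s=2$ whenever $\epsilon\le1/(2d)$.

Our starting point is Walley's reading of $s$ as a number of hidden observations [3], which suggests that a determinate decision should survive a small change in the data. In a controlled system this is not enough by itself: changing one state changes two transitions, and may change all later controls. We identify the changes that can be made, and prove an isoperimetric inequality for them.

Section 2 fixes the model, and Section 3 compares nearby posteriors. Section 4 establishes the two thresholds. Section 5 bounds the probability of indecision. Section 6 treats stationary gains, and Section 7 discusses the results.

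## 2 Control Laws and Optimality

Let $\mathcal X$ be a set of $d\ge2$ states and $\mathcal U$ a finite set of controls. A *kernel* $q$ gives the probability $q^u_{xy}$ of moving from $x$ to $y$ under control $u$. A pair $(x,u)$ is a *row*. Fix $s>0$ and $0<\epsilon<1/d$, let $T$ be the set of kernels $\theta$ whose entries are all at least $\epsilon$, and put
$$r=s(1-d\epsilon).$$
Given transition counts $n=(n^u_{xy})$, the posterior for $\theta$ is $D(n+s\theta)$, the product over rows of Dirichlet distributions with parameters $n^u_{xy}+s\theta^u_{xy}$.

We allow a *record* of past transitions, which may be empty. It ends at time $0$ in a state $o$, and $N$ steps remain. A transition at time $t$ yields $g_t(x,u,y)$, and the last state yields $g_N(x)$.

A *history of length $t$* is a word $x_0\dots x_t$ with $x_0=o$. A *control law* assigns a control to each history of length less than $N$. Under a given law, a history leads to a *situation* $(t,x_t,n)$, where $n$ includes the record. Each situation is again a control problem, in which the law has a *continuation*.

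For a law $\pi$ in a situation $(t,x,n)$, let $W_\pi(q)$ be its expected gain from time $t$ onwards under the kernel $q$. This is a polynomial in $q$, and it does not depend on $n$. Put
$$E_\theta(\pi)=\int W_\pi\,dD(n+s\theta).$$

**Definition 1.** A law $\pi$ is *optimal* if there is no law $\rho$ with $E_\theta(\rho)>E_\theta(\pi)$ for all $\theta\in T$. It is *Bayes for $\theta$* if it maximises $E_\theta$, and *robust* if it is Bayes for every $\theta\in T$. A situation is *decided* if all its optimal laws begin with the same control, and *undecided* otherwise.

Since $T$ is compact and $E_\theta$ is continuous in $\theta$, this is the optimality of [1, Eqs. (7), (9), (10)]. We use two elementary facts.

- A law that maximises a mixture of the $E_\theta$ is optimal. Hence $\pi$ is the only optimal law if and only if it is the only Bayes law for every $\theta$.
- Replacing the continuation after a history changes $E_\theta$ by a positive multiple of the change in the continuation's value. Hence continuations inherit the properties of being optimal, uniquely optimal, Bayes, and robust.

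**Definition 2.** A law is *Markov* if its control depends only on the time and the current state. It is *one-bit* if it applies a control $c_t$ after the constant history $o^{t+1}$, and a control $\nu_t(x)$ after every other history of length $t$ ending in $x$.

Such laws may depend on the record. However, the only further information that a one-bit law retains is whether the system has moved.

## 3 Overlapping Posteriors

The *distance* between counts $n$ and $n'$ is the maximum, over all rows, of
$$\max\Big\{\sum_y(n^u_{xy}-n'^u_{xy})^+,\ \sum_y(n'^u_{xy}-n^u_{xy})^+\Big\}.$$
So the distance is at most $k$ when each row loses at most $k$ transitions and gains at most $k$.

**Lemma 1.** *Consider two situations with the same time and state. If their counts are at distance at most $r$, they have an optimal law in common. If the distance is less than $r$ and both have a robust law, they have the same robust laws.*

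*Proof.* Consider one row, write $|\cdot|$ for the sum of its entries, and label the situations so that $|n|\le|n'|$ in this row. Choose $\beta$ with
$$\beta_y\ge\max(n_y,n'_y)+s\epsilon,\qquad|\beta|=|n|+s.$$
This is possible because $\sum_y(n'_y-n_y)^+\le r$. Then $\beta=n+s\theta$ for an admissible row $\theta$.

Conditioning on $|n'|-|n|$ further observations expresses the Dirichlet distribution with parameter $\beta$ as a mixture of those with parameters $\beta+j$, where $j\ge0$ and $|j|=|n'|-|n|$. Each $\beta+j$ equals $n'+s\theta'$ for an admissible row $\theta'$.

Taking the product over rows gives a distribution $D(\beta)$ that is a mixture of posteriors in both situations. A law maximising $\int W\,dD(\beta)$ is therefore optimal in both.

Now let the distance be less than $r$, and let $\pi$ and $\pi'$ be robust in the respective situations. Both maximise $\int W\,dD(\beta)$, so
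$$\int(W_\pi-W_{\pi'})\,dD(\beta)=0.$$
The permitted $\beta$ now contain an open subset of the parameters with the prescribed row sums. These parameters index a full-rank exponential family whose statistics $\log(q^u_{xy}/q^u_{xo})$ determine $q$. Such a family is complete [7, Thm. 4.3.1], so $W_\pi=W_{\pi'}$. Each law is thus robust in the other situation too. ∎

## 4 The Memory of a Unique Optimal Law

**Theorem 1 (No Determinate Learning).** *For any record, gains and horizon, suppose that there is exactly one optimal law.*

- *If $r\ge2$, this law is Markov.*
- *If $r\ge1$, this law is one-bit.*

*If we assume only that a robust law exists, then some robust law is Markov when $r>2$, and some robust law is one-bit when $r>1$.*

For the second threshold we must connect histories while losing and gaining at most one transition per row at each step. Call a one-bit law *tame* if
$$c_t=\nu_t(o)\quad\text{whenever }t\ge2\text{ and }c_{t-2}\ne c_{t-1}.\tag{1}$$
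Fix a tame law. Two histories $hww''$ and $hw'w''$ are *neighbours*, written $\sim$, if:

- $h$ is a history, and $w,w'$ have the same length, at most three, and the same last letter;
- $hw$ and $hw'$ are non-constant, and their counts are at distance at most one.

The word $w''$ is arbitrary and may be empty. The same controls are applied along it in both histories, so neighbours always have counts at distance at most one.

Let $f$ be a history ending in $a$, and let $b,b'\ne a$. Let $u$ and $u'$ be the controls applied after $f$ and $fa$. We have three moves:

- **(M1)** $fbz\sim fb'z$ for every state $z$.
- **(M2)** $fab\sim fbb$.
- **(M3)** $fbab\sim fabb$ if $u=u'$, and $fbab\sim faab$ if $u\ne u'$.

To verify them, compare the transitions after $f$. In (M1), and in (M2) with $u\ne u'$, neither side uses a row twice. In (M2) and (M3) with $u=u'$, the same is true after cancelling the common transition $(a,u,b)$. In (M3) with $u\ne u'$, it is true after cancelling the last transitions. These use the same control, by Definition 2 if $f$ is non-constant and by (1) otherwise.

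**Lemma 2.** *Fix a tame law and a history $h$ ending in $a$. Among words $w\ne a^k$ of length $k$ with a given last letter, any two are joined by a chain of such words along which consecutive histories $hw$ are neighbours.*

*Proof.* The case $k=1$ is trivial. Consider words of length $k+1$ ending in $z$. By induction on the first $k$ letters, each is joined to a word of one of the forms
$$a^kz,\qquad a^{k-1}yz\ \ (y\ne a),\qquad a^{k-2}baz\ \ (k\ge2),$$
where we may choose any $b\ne a$. Words of the second form are joined to each other by (M1).

If $z\ne a$, take $b=z$. Then $a^kz$ is joined to $a^{k-1}zz$ by (M2), and $a^{k-2}zaz$ is joined to one of these two by (M3). If $z=a$, the first form is excluded, and $a^{k-2}baa$ is joined to $a^{k-2}bba$ by (M2) with $a$ and $b$ exchanged. ∎

*Proof of Theorem 1.* In the unique case, let $\pi$ be the optimal law. In the robust case, order $\mathcal U$ and let $\pi$ always choose the first control that begins a robust law in the current situation. Every situation reached in this way has a robust law, and backward induction shows that $\pi$ is robust.

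Let $k\in\{1,2\}$, with $r\ge k$ in the unique case and $r>k$ in the robust case. By Lemma 1, $\pi$ applies the same control after two histories of equal length and last state whose counts are at distance at most $k$. We now use induction on $t$.

Let $k=2$, and suppose $\pi$ is Markov before time $t$. Changing one interior state of a history of length $t$ replaces at most two transitions. Such changes connect all histories with a given last state, so $\pi$ is Markov at time $t$.

Let $k=1$, and suppose $\pi$ is one-bit and tame before time $t$. By Lemma 2 with $h=o$, it applies the same control after all non-constant histories of length $t$ with a given last state. If $c_{t-2}\ne c_{t-1}$ and $b\ne o$, then $o^{t+1}$ and $o^{t-1}bo$ have counts at distance one. This gives (1) at time $t$. ∎

**Theorem 2 (Sharpness).** *Let $d=|\mathcal U|=2$, and let $s$ and $\epsilon$ be given.*

- *If $r<2$, there are a record, gains and a horizon for which the optimal law is unique and not Markov.*
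- *If $r<1$, then for every $K$ they can be chosen so that the optimal law is unique and has $K$ different continuations after histories of the same length and last state.*

*Proof.* Let $\mathcal X=\{0,1\}$ and $\mathcal U=\{u,v\}$. The record consists of $M$ repetitions of $0\xrightarrow{v}1\xrightarrow{u}0$. Take $N=k+1+L$ with $L$ even.

Control $u$ yields $0$. Control $v$ yields $-3$, except in state $0$ at time $k$, where it yields $c\in(0,1)$. The terminal gain is $1$ in state $0$ and $0$ in state $1$. Every Bayes law then applies $u$ everywhere, except possibly in state $0$ at time $k$. There, the advantage of $u$ over $v$ under $q$ is
$$(q^u_{00}-q^v_{00})(q^u_{00}-q^u_{10})^L-c.$$

Suppose the history contains $i$ transitions $0\to0$ and $j$ transitions $0\to1$. As $M\to\infty$, the posterior forces $q^v_{00}\to0$ and $q^u_{10}\to1$. With $\alpha=s\theta^u_{00}\in[s\epsilon,s\epsilon+r]$ and $B$ the beta function, the expected advantage tends to
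$$\frac{B(i+\alpha+1,\ j+s-\alpha+L)}{B(i+\alpha,\ j+s-\alpha)}-c.$$
The fraction is $L^{-(i+\alpha+1)+o(1)}$ as $L\to\infty$. Both limits are uniform in $\theta$ and in the history.

Put $c=L^{-(\gamma+s\epsilon+1)}$ with $\gamma>0$, and take first $L$ and then $M$ large. For all $\theta$, control $u$ is strictly better if $i+r<\gamma$, and $v$ is strictly better if $i>\gamma$.

If $r<2$, take $k=2$ and $r<\gamma<2$. The unique optimal law applies $v$ after $000$ and $u$ after $010$.

If $r<1$, take $k=2K+4$ and $K-1+r<\gamma<K$. The unique optimal law applies $v$ in state $0$ at time $k$ exactly when $i\ge K$. The histories $0^{i+1}1^{K+1-i}0$, for $0\le i<K$, then have pairwise different continuations. Indeed, the remaining $K+2$ steps can end in $0$ and contain any number from $1$ to $K$ of transitions $0\to0$. ∎

## 5 The Probability of Indecision

Uniqueness is a requirement on all histories, so Theorem 1 might be thought to rest on very improbable ones. The next theorem shows that it does not.

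**Theorem 3 (Learning Forces Indecision).** *Let $r\ge1$, and let the true kernel $p$ have all entries at least $\eta>0$. Let $\pi$ be any optimal law, and let $\iota$ be the probability under $p$ that it passes through an undecided situation. Then there is a one-bit law $\mu$, which is Markov if $r\ge2$, such that*
$$\Pr(\pi\text{ and }\mu\text{ apply different controls at some time})\le C\sqrt N\,\iota.$$
*The constant $C$ depends only on $\eta$ and $|\mathcal U|$. For no choice of $s$ and $\epsilon$ with $d=2$ can $\sqrt N$ be replaced by a function of smaller order.*

The proof needs an isoperimetric inequality. Its first step is the tensorisation argument of Bobkov and Götze [8]. The device of leaving constant blocks frozen is borrowed from kinetically constrained spin models [9].

Fix a tame law, and let $P$ be the distribution that it induces under $p$ on the set $\Omega$ of histories of length $N$. Two elements of $\Omega$ are *adjacent* if they are neighbours or differ only in $x_N$. For $A\subseteq\Omega$, let $\partial A$ consist of the elements outside $A$ that are adjacent to an element of $A$.

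**Lemma 3.** *There is a constant $C_0\ge1$, depending only on $\eta$, such that for all $A\subseteq\Omega$,*
$$P(A)(1-P(A))\le C_0\sqrt N\,P(\partial A).$$

*Proof. Step 1: products of graphs.* Consider a connected graph with a probability distribution giving each vertex mass at least $1/M$. For $F$ with values in $[0,1]$, let $\nabla F(w)$ be the maximum of $(F(w')-F(w))^+$ over $w'$ adjacent to $w$. Then
$$\operatorname{Var}F\le M^2\max(\nabla F)^2\le M^3\,\mathbb E(\nabla F)^2.$$
Put $I(z)=z(1-z)$ and $R=2M^3$. Since $I\le1/4$ and $\nabla F\le1$,
$$\sqrt{I(F)^2+R^2(\nabla F)^2}-I(F)\ge M^3(\nabla F)^2.$$
As $I(\mathbb EF)=\mathbb EI(F)+\operatorname{Var}F$, we obtain the case $k=1$ of
$$I(\mathbb EF)\le\mathbb E\sqrt{I(F)^2+R^2\textstyle\sum_{j\le k}(\nabla_jF)^2},$$
for a product of $k$ such graphs with the product distribution.

For the induction step, let $\mathbb E_k$ average over the last coordinate. Apply the inequality to $\mathbb E_kF$, bound $I(\mathbb E_kF)$ by the one-factor case, and use $\nabla_j\mathbb E_kF\le\mathbb E_k\nabla_jF$ and Minkowski's inequality. Taking $F$ to be an indicator shows that its variance is at most $R\sqrt k$ times the probability of the outer boundary.

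*Step 2: two ways of cutting time.* Choose $L\ge2$ with $4(1-\eta)^{L/2}/\eta\le1/4$. For $i\in\{0,1\}$, cut at time $0$ and at all times up to $N$ that are congruent to $iL$ modulo $2L$. This gives blocks between consecutive cuts, and a possibly empty final block after the last cut.

Let $\mathcal G_i$ be generated by the states at the cuts and, for each non-final block, by whether the path is constant on it, endpoints included. Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$. Note that the pair consisting of the state and the bit "has moved" is a Markov chain.

Let $F$ be $\mathcal G_i$-measurable, and consider a non-final block from $t$ to $t+2L$. Work conditionally on $\mathcal F_t$, and let $H$ be the event that the path is constant on the block. The bit at time $t+2L$ is determined by whether $H$ occurs, so
$$Z:=\mathbb E[F|\mathcal F_{t+2L}]-\mathbb E[F|\mathcal F_t]=\chi(X_{t+2L})+\lambda 1_H$$
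for some function $\chi$ and number $\lambda$. Put $\sigma^2=\mathbb EZ^2$. Each event $\{X_{t+2L}=x\}\setminus H$ has probability at least $\eta^2$. Hence $|\chi|\le\sigma/\eta$, and therefore $\lambda^2P(H)\le4\sigma^2/\eta^2$.

At each step, the pair moves to $(y,\text{moved})$, for a fixed $y\ne o$, with probability at least $\eta$. So the oscillation of $\mathbb E[\chi(X_{t+2L})|\mathcal F_{t+L}]$ is at most $2(1-\eta)^L\sigma/\eta$. Also $P(H|\mathcal F_{t+L})\le(1-\eta)^L$, so the second moment of $\lambda P(H|\mathcal F_{t+L})$ is at most $(1-\eta)^L\lambda^2P(H)$. Together, these bounds show that $\mathbb E[Z|\mathcal F_{t+L}]$ has standard deviation at most $\sigma/4$.

Now decompose $F-\mathbb EF$ into martingale increments over successive intervals of length $L$, the last possibly shorter. Increments in the final block vanish. By the preceding bound, the intervals starting at times congruent to $iL$ modulo $2L$ carry at most $1/16$ of $\operatorname{Var}F$.

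These two families of intervals are complementary. By Cauchy–Schwarz, a $\mathcal G_0$-measurable and a $\mathcal G_1$-measurable function therefore have correlation at most $1/2$. For any centred $F$, put $F_i=\mathbb E[F|\mathcal G_i]$. Then
$$\|F_0\|^2+\|F_1\|^2=\langle F,F_0+F_1\rangle\le\|F\|\sqrt{\tfrac32\big(\|F_0\|^2+\|F_1\|^2\big)}.$$
Thus $\|F_i\|^2\le\frac34\|F\|^2$ for some $i$, that is,
$$\operatorname{Var}F\le4\,\mathbb E\operatorname{Var}(F|\mathcal G_i).\tag{2}$$

*Step 3: conclusion.* Given $\mathcal G_i$, the bits at the cuts are known. So the blocks are independent, and the neighbour relation within one block does not depend on the others. Every possible filling of a block has conditional probability at least $\eta^{2L}$.

A constant non-final block has one filling. The fillings of any other non-final block form a connected graph, by Lemma 2. So do those of the final block, by Lemma 2 and changes of $x_N$. Apply Step 1 conditionally on $\mathcal G_i$, with $M=\eta^{-2L}$ and $k\le N$, and then apply (2) to the centred indicator of $A$. ∎

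*Proof of Theorem 3.* We will choose rules $\nu_t:\mathcal X\to\mathcal U$. They define a tame law $\mu$ as follows. If $t\ge2$ and either $r\ge2$ or $c_{t-2}\ne c_{t-1}$, put $c_t=\nu_t(o)$. Otherwise put $c_t=\pi(o^{t+1})$. For $r\ge2$, this law is Markov. Situations, neighbours and $P$ now refer to $\mu$.

A history of length less than $N$ is *good* if each of its prefixes, itself included, leads to a decided situation in which $\mu$ applies the decided control. It is *critical* if its proper prefixes are good and its own situation is undecided.

The laws $\pi$ and $\mu$ agree along good histories, because continuations of $\pi$ are optimal. No critical history is a prefix of another. Hence the critical histories have total probability at most $\iota$.

*Step 1: probes.* For $\omega\in\Omega$ and $t<N$, let $h$ be the prefix of $\omega$ of length $\max(t-3,0)$. The *short probes* of $\omega$ at time $t$ are all extensions of $h$ to length $t$. If $h$ is non-constant, write $h=fa^k$, where $k\ge1$ and $f$ ends in $b\ne a$. In that case there are also *long probes*
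$$fa^ib^ja^l,\qquad i\ge0,\quad j\in\{1,2\},\quad l\ge1,\quad i+j+l=k+3.$$
Probes have three properties.

(a) *Prefixes of probes are probes.* This is clear for short probes. Deleting the last letter of a long probe gives a short probe if $k=1$ or $l=1$, and a long probe otherwise.

(b) *A given history $h'$ is a probe of $\omega$ with probability at most $3\eta^{-6}P(h')$.* Short probes contribute at most $\eta^{-3}P(h')$. If $h'$ is a long probe, then $h'$ and $j$ determine $h$. The probabilities of $ha^3$ and $h'$ differ in at most three factors, so $P(h)\le\eta^{-3}P(ha^3)\le\eta^{-6}P(h')$.

(c) *Non-constant probes at time $t$ with the same last state are joined by a chain of neighbouring probes.* Lemma 2 covers all of them except, when $h$ is non-constant, the probe $ha^3$ and the long probes. By (M2),
$$fa^{k+3}\sim fba^{k+2}\sim fbba^{k+1}.$$
By (M3), $faba^{k+1}$ is a neighbour of one of the last two. For $i\ge1$ and $l\ge2$, (M2) gives
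$$fa^iba^l\sim fa^ibba^{l-1}\sim fa^{i+1}ba^{l-1}.$$
This links $ha^3$ and every long probe to the short probe $haba$.

*Step 2: the boundary of agreement.* Let $A_t$ be the set of $\omega$ whose probes up to time $t$ are all good, with $A_{-1}=\Omega$. Let $S_t$ be the set of $\omega$ having a critical probe at some time up to $t$. By (b),
$$P(S_t)\le3\eta^{-6}\iota.$$

Let $\omega\in A_{t-1}\setminus S_t$. By (a), all its probes at time $t$ lead to decided situations. By (c) and Lemma 1, the decided control is the same, say $\nu^\omega_t(x)$, for all non-constant probes ending in $x$. We claim that
$$\nu_t=\nu^\omega_t\ \text{ wherever the latter is defined}\quad\Longrightarrow\quad\omega\in A_t.\tag{3}$$
Only the constant probe, if there is one, needs checking. If $c_t$ was defined as $\pi(o^{t+1})$, it is the decided control. Otherwise, the counts of $o^{t+1}$ are within distance $r$ of those of the probe $o^{t-1}bo$, where $b\ne o$. The decided control is then $\nu_t(o)=c_t$, by Lemma 1.

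Next we show that $\partial A_t\subseteq S_t$. Let $\omega\in A_t$, and let $\omega'\notin S_t$ be adjacent to it. If they differ only in $x_N$, they have the same probes. Otherwise $\omega=hww''$ and $\omega'=hw'w''$, and they have the same probes up to the time $j$ at which $w$ ends.

Let $j<t'\le t$, and assume inductively that $\omega'\in A_{t'-1}$. Appending any state $x$ to the prefixes of $\omega$ and $\omega'$ of length $t'-1$ gives neighbouring probes. Lemma 1 yields $\nu^{\omega'}_{t'}=\nu^\omega_{t'}=\nu_{t'}$, so $\omega'\in A_{t'}$ by (3). Thus $\omega'\in A_t$, as required.

Put $\zeta=3\eta^{-6}C_0\sqrt N\,\iota$. For every choice of rules, Lemma 3 now gives
$$P(S_t)\le\zeta,\qquad\min\{P(A_t),1-P(A_t)\}\le2\zeta.\tag{4}$$

*Step 3: choosing the rules.* Let $m=|\mathcal U|^d$, and note that $d\le1/\eta$. If $\zeta\ge1/(8m)$, the required bound is trivial for a suitable $C$, so assume otherwise.

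Suppose the rules before time $t$ give $P(A_{t-1})\ge1-2\zeta$. The set $S_t$ and the distribution of the history up to time $t$ depend only on these rules. By (3), the $m$ possible sets $A_t$ cover $A_{t-1}\setminus S_t$. Hence some $\nu_t$ gives
$$P(A_t)\ge(1-3\zeta)/m>2\zeta.$$
By (4), it gives $P(A_t)\ge1-2\zeta$. Continuing in this way, $P(A_{N-1})\ge1-2\zeta$. On $A_{N-1}$, the laws $\pi$ and $\mu$ agree at all times. This proves the bound.

*Step 4: the order is attained.* Take $\mathcal X=\{0,1\}$, $\mathcal U=\{u,v\}$, an empty record, $p\equiv1/2$ and $N=2k+1$. Force $u$ at even times before $2k$, and $v$ at odd times and in state $1$ at time $2k$, by charging $3$ for the other control. In state $0$ at time $2k$, control $u$ yields $2y-1$, where $y$ is the next state. All other gains are zero.

Let $Y=n^u_{01}-n^u_{00}$ at time $2k$. The only undecided situations are those in state $0$ at that time with $|Y|\le r$. Given the states at even times, $Y$ is a sum of independent fair signs. There are at least $k/4$ of them, except with exponentially small probability. Hence $\iota=O(N^{-1/2})$.

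Every optimal law applies each of $u$ and $v$ in state $0$ at time $2k$ with probability $1/4-o(1)$. It therefore departs from every one-bit law with probability at least $1/4-o(1)$. ∎

## 6 Stationary Gains

Now let $g_t=g$ for all $t<N$, and let the terminal gain be a fixed function $V_0$. For a kernel $q$ with positive entries, let $V_m$ be the optimal expected gain with $m$ steps remaining when $q$ is known. Define the *gaps*
$$\Delta_m(x,u;q)=V_m(x)-\sum_yq^u_{xy}\big(g(x,u,y)+V_{m-1}(y)\big)\ge0.$$
The Bellman operator contracts the span seminorm by a factor at most $1-\min q^u_{xy}$ [10, Sects. 6.6 and 8.5]. So $\Delta_m$ converges to a continuous limit $\Delta_\infty$, uniformly on compact sets of positive kernels.

The *loss* $V_m(x)-W_\pi(q)$ of an $m$-step law is the expected sum of the gaps of the controls that it applies. Bayes laws minimise the posterior expected loss.

First, if there is anything to learn in the long run, no fixed record gives uniqueness for long horizons.

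**Theorem 4.** *Let $r\ge1$. Suppose there are positive kernels $p,p'$ and a state $x$ such that no control $u$ has $\Delta_\infty(x,u;p)=\Delta_\infty(x,u;p')=0$. Then, for any fixed record, there is more than one optimal law for all sufficiently large $N$.*

*Proof.* Fix $\theta$. For all large $m$, each control has a gap at $x$ that is bounded away from zero on a fixed neighbourhood of $p$ or of $p'$. These neighbourhoods have positive posterior probability. On them, at each time $t\ge2$, the history is non-constant and ends in $x$ with probability bounded away from zero. Thus every one-bit law has expected loss at least a constant times $N$.

On the other hand, cycle through the controls in each state for $\lfloor\sqrt N\rfloor$ steps. Then use controls with $\Delta_\infty=0$ for the posterior mean kernel. Under every positive kernel this estimate is consistent, so the loss is $o(N)$. By bounded convergence, the expected loss is also $o(N)$. No one-bit law is Bayes for large $N$, and Theorem 1 applies. ∎

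Next, we let the record grow with the horizon. Consider records of length $\ell\to\infty$ whose counts, divided by $\ell$, tend to an array $\psi$ with positive entries. Write $[\cdot]$ for normalisation of each row, and put $p=[\psi]$.

Assume that for each $1\le m\le\infty$ and each $x$, exactly one control $\kappa_m(x)$ has zero gap under $p$. Then $\kappa_m=\kappa_\infty$ for large $m$. Let $O$ be the set of positive kernels under which $\kappa_m(x)$ is still the only control with zero gap, for all $m\le\infty$ and all $x$. This set is open, by the uniform convergence of the gaps.

A *circulation* is a non-negative array $\varphi$, supported on the triples $(x,\kappa_\infty(x),y)$, whose inflow and outflow agree at each state. Let $K(\tau)$ be the compact set of kernels $[\psi+\varphi]$, where $\varphi$ is a circulation of total mass at most $\tau$.

**Theorem 5 (Data Needed for Uniqueness).** *Under these assumptions, let $N/\ell\to\tau\in(0,\infty)$.*

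- *If $K(\tau)\subseteq O$, the optimal law is unique for large $\ell$. It is the Markov law that applies $\kappa_{N-t}$ at time $t$.*
- *If $r\ge1$ and $\Delta_m(x,\kappa_m(x);q)>0$ for some $q\in K(\tau)$, $m\le\infty$ and $x$, there is more than one optimal law for large $\ell$.*

*Proof.* We begin with an observation. Let $K\subseteq O$ be compact. For large $\ell$, in every situation $(t,x,n)$ that follows the record and has $[n]\in K$, every Bayes law begins with $\kappa_{N-t}(x)$.

Indeed, all row totals are of order $\ell$. By fourth moments, each posterior gives probability $1-O(\ell^{-2})$ to a fixed compact neighbourhood of $K$ in $O$. The Markov law in the statement therefore has expected loss $O(N\ell^{-2})=o(1)$. A law beginning with another control has expected loss bounded away from zero.

For the first part, note that any walk decomposes into cycles and a path of fewer than $d$ steps. Along every history under the Markov law, $[n]$ thus stays within $o(1)$ of $K(\tau)$. By the observation and induction on time, this law is the only Bayes law for every $\theta$.

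For the second part, suppose the optimal law $\pi$ is unique for arbitrarily large $\ell$. It is then one-bit. Fix $t\ge2$ and a state $z$, and run $\pi$ under $p$ for $t-2$ steps. By Chebyshev's inequality for martingales, there is an outcome in which every new count is within $\ell^{2/3}$ of its entry of $p$ times the new row total.

Append a state different from $o$, and then $z$. We obtain a non-constant history with $[n]=p+o(1)$, uniformly in $t$. By the observation, $\nu_t=\kappa_{N-t}$ for all $t\ge2$.

We may take $m$ finite, by convergence of the gaps. We may also write $q=[\psi+\varphi]$ with $\varphi$ of mass exactly $\tau$, since adding the stationary circulation of $q$ under $\kappa_\infty$ leaves $q$ unchanged.

Decompose $\varphi$ into cycles. Repeating them in the corresponding proportions gives a history of length $N-m$ that leaves $o$ at once, ends in $x$, and has new counts $\ell\varphi+o(\ell)$. Its posteriors converge to the point mass at $q$. There are only finitely many $m$-step laws, so for large $\ell$ no Bayes law in this situation begins with $\kappa_m(x)$. But $\pi$ does, a contradiction. ∎

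For example, let $\mathcal X=\{0,1\}$, $|\mathcal U|\ge2$, $g(x,u,y)=y$ and $V_0=0$. Every gap at $x$ is then a positive multiple of $\max_{u'}q^{u'}_{x1}-q^u_{x1}$. Let $a_x>b_x$ be the largest and second largest of the $p^u_{x1}$, and let $w_x$ be the total of $\psi$ in the row attaining $a_x$.

To lower $a_x$ to $b_x$ takes a mass $w_x(a_x/b_x-1)$ of transitions from $x$ to $0$. In a circulation, transitions $1\to0$ must be matched by transitions $0\to1$. So the threshold is
$$\tau^*=\min\{w_0(a_0/b_0-1),\ 2w_1(a_1/b_1-1)\}.$$
For $r\ge1$ and large $\ell$, the optimal law is unique if $\tau<\tau^*$ and not unique if $\tau>\tau^*$. Planning $N$ steps determinately thus takes asymptotically $N/\tau^*$ past observations, however large $s$ is held fixed.

## 7 Discussion and Conclusions

Narrow predictive intervals do not make learning determinate. They make each undecided region thin, but for $r\ge1$ these regions still separate the histories on which different decisions are taken, apart from the single constant history. Dynamic programming therefore returns a single law only when there is essentially no further use for observations. Theorem 3 shows that the undecided regions are visited with a probability that cannot be much smaller than the probability of adapting, the loss being at most a factor of order $\sqrt N$.

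The usual values $s=1$ and $s=2$ differ in kind. For small $\epsilon$, the first permits a unique optimal law with arbitrarily large memory, whereas the second permits one bit.

Our results have limits. They do not count the optimal laws. The examples of Theorem 2 use a non-empty record and time-dependent gains, and we do not know whether Theorem 4 remains true for $r<1$. Theorem 5 leaves open the boundary case in which a tie, but no strict reversal, can be reached. Finally, the example attaining the order in Theorem 3 has only one free decision. With stationary gains, indecision may well be more likely.
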